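# A short complexity proof for trigonometric kernel function IPMs in convex quadratic SDO

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the iteration bounds of Xie, Luo and Hu for primal-dual interior-point methods in convex quadratic semidefinite optimization. The methods use Nesterov–Todd scaling and a trigonometric kernel function with parameter $p\ge2$. We assume a strictly feasible starting point within a proximity threshold that is bounded away from zero. With the usual parameter choices, the bounds are $O(\sqrt n\log n\log(n/\varepsilon))$ for large updates with $p=\Theta(\log n)$, and $O(\sqrt n\log(n/\varepsilon))$ for small updates with fixed $p$. One Schur triangularization reduces the analysis of a step to a scalar Taylor estimate. The proof needs no exponential convexity, no derivatives of matrix functions and no inverse functions of the kernel.

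## 1. Introduction

In a kernel function based interior-point method (IPM), one univariate function supplies both the search direction and the measure of centrality. Peng, Roos and Terlaky [1] used this approach to obtain the large-update bound $O(\sqrt n\log n\log(n/\varepsilon))$ for linear optimization (LO) and semidefinite optimization (SDO). Bai, El Ghami and Roos [2] simplified the analysis for LO. Their scheme was carried over to SDO in [3], and to convex quadratic SDO (CQSDO) by Wang and Zhu [4].

Bouafia, Benterki and Yassine [5] reached the same bound for LO with the kernel function

$$
\psi(t)=\frac{t^2-1}{2}+\frac{4}{\pi p}\bigl(\tan^p h(t)-1\bigr),\qquad h(t)=\frac{\pi}{2t+2},\qquad t>0,\quad p\ge2. \tag{1}
$$

El Ghami [6] treated this kernel for SDO. Xie, Luo and Hu [7] treated it for CQSDO, drawing on the general results of [4]. This analysis has four main ingredients:

- a matrix form of exponential convexity, which rests on singular value inequalities for products;
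- a bound on the second derivative of a spectral function;
- a step size derived from the inverse function of $-\psi'/2$;
- two extremal estimates involving the inverse function of $\psi$.

The purpose of this paper is to prove the bounds of [7], for the same algorithm, without these four ingredients. The key observation is that $s\mapsto\psi(\sqrt s)$ is convex. This lets us replace the scaled product of the new iterates by its symmetric part, whose first-order term commutes with the current scaled iterate. What remains is a scalar problem. The only derivative of (1) that we compute explicitly is the first.

Apart from elementary calculus and linear algebra, we use one result, Schur's theorem [8, Theorem 2.3.1]: *if a real square matrix $W$ has only real eigenvalues, then $Q^TWQ$ is upper triangular for some real orthogonal $Q$.*

Comparing the eigenvalues of a matrix with those of its symmetric part goes back to Fan [9]. Such comparisons are familiar in path-following methods for SDO from the work of Monteiro [10], Zhang [11], and Li and Terlaky [12]. Our contribution is their use with $\psi(\sqrt s)$ to prove the descent estimate, together with the treatment of (1) through identity (2) below. We know of no earlier kernel function analysis along these lines. The algorithm, the strong convexity estimates, the form of the barrier update estimate and the way of counting iterations are standard [1, 2, 4]. We include the proofs.

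## 2. Properties of the kernel (barrier) function

Throughout, $p\ge2$ and

$$
w(t):=t-\psi'(t),\qquad \phi(s):=\psi(\sqrt s),\qquad \kappa:=\frac1{2p+6},\qquad \gamma:=\frac{p+2}{2p+2}\in\Bigl(\frac12,\frac23\Bigr].
$$

The first lemma contains all the trigonometry that we need.

**Lemma 2.1:** The function $w$ is positive and decreasing, and $w(1)=1$. The function $t^{p+1}w(t)$ is nondecreasing and at least $(2/\pi)^{p+1}$.

*Proof.* Write $h=h(t)$ and $\sigma(x)=(\sin x)/x$. Since $h+th=\pi/2$, we have $\cos h=\sin(th)$. Hence $\tan h=\sigma(h)/(t\sigma(th))$ and $(t+1)\cos h=\pi t\,\sigma(th)/2$. Differentiating (1) gives

$$
w(t)=\frac{2\tan^{p-1}h}{(t+1)^2\cos^2h}=\frac{8}{\pi^2\,t^{p+1}}\cdot\frac{\sigma(h)^{p-1}}{\sigma(th)^{p+1}}. \tag{2}
$$

As $t$ grows, $h$ decreases and $th$ increases, both within $(0,\pi/2)$. The first expression therefore gives the claims about $w$. The second gives those about $t^{p+1}w(t)$, because $\sigma$ decreases from $1$ to $2/\pi$ on $(0,\pi/2)$. ∎

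**Lemma 2.2:** Let $a>0$ and $R\ge1$ satisfy $w(a)\le aR$. Then, for $s\ge(1-\kappa)^2a^2$,

$$
|\phi'(s)|\le R,\qquad 0\le s\phi''(s)\le\tfrac12(p+2)R .
$$

*Proof.* Put $t=\sqrt s$ and $r(t)=w(t)/t$, so that

$$
\phi'(s)=\tfrac12(1-r(t)),\qquad s\phi''(s)=-\tfrac14tr'(t).
$$

By Lemma 2.1, $r$ is decreasing and $t^{p+2}r(t)$ is nondecreasing. Thus $0\le-tr'(t)\le(p+2)r(t)$. The same two facts and Bernoulli's inequality give

$$
0<r(t)\le r((1-\kappa)a)\le\frac{r(a)}{(1-\kappa)^{p+2}}\le\frac{R}{1-(p+2)\kappa}\le2R .
$$

Both claims follow. ∎

Let $\mathbf S^n$ be the space of real symmetric $n\times n$ matrices, with identity $E$, inner product $A\bullet B=\operatorname{Tr}(AB)$ and Frobenius norm $\|\cdot\|$. Let $V\succ0$ have the vector of eigenvalues $v=(v_1,\dots,v_n)$. The matrix $\psi'(V)$ has the same eigenvectors as $V$ and the eigenvalues $\psi'(v_j)$. The barrier function and the proximity measure are

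$$
\Psi(V):=\sum_{j=1}^n\psi(v_j)=\sum_{j=1}^n\phi(v_j^2),\qquad \delta(V):=\tfrac12\|\psi'(V)\| .
$$

The next lemma will reduce the effect of a step on $\Psi$ to a scalar question.

**Lemma 2.3:** Let $M,Y,Z\in\mathbf S^n$ and $W\in\mathbb R^{n\times n}$ satisfy $q^TWq=q^TMq+(Yq)^T(Zq)$ for all $q\in\mathbb R^n$. Suppose that all eigenvalues of $W$ and $M$ lie in an interval $J\subset(0,\infty)$ on which $\phi$ is convex and $|\phi'|\le R$. Then

$$
\sum_i\phi(\lambda_i(W))\le\sum_j\phi(\lambda_j(M))+\frac R2\bigl(\|Y\|^2+\|Z\|^2\bigr).
$$

*Proof.* Schur's theorem gives an orthonormal basis $q_1,\dots,q_n$ with $\lambda_i(W)=q_i^TWq_i$. Let $z_1,\dots,z_n$ be orthonormal eigenvectors of $M$. Then $q_i^TMq_i=\sum_j(q_i^Tz_j)^2\lambda_j(M)$ is a convex combination of points of $J$. The bound on $\phi'$ and Jensen's inequality yield

$$
\begin{aligned}
\phi(\lambda_i(W))&\le\phi(q_i^TMq_i)+R\,|(Yq_i)^T(Zq_i)|\\
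&\le\sum_j(q_i^Tz_j)^2\phi(\lambda_j(M))+\frac R2\bigl(\|Yq_i\|^2+\|Zq_i\|^2\bigr).
\end{aligned}
$$

Sum over $i$ and use $\sum_i(q_i^Tz_j)^2=1$. ∎

We next compare $\delta$ with $\Psi$. Let $e$ be the all-one vector.

**Lemma 2.4:** For $V\succ0$, one has $\frac12\|v-e\|^2\le\Psi(V)\le2\delta(V)^2$.

*Proof.* We have $\psi(1)=\psi'(1)=0$ and $\psi''=1-w'\ge1$. Taylor's formula at $1$ gives $\psi(t)\ge\frac12(t-1)^2$. Taylor's formula at $t$ gives

$$
0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2 .
$$

Sum both inequalities over the eigenvalues of $V$. ∎

The last lemma of this section bounds the barrier function after an update of the barrier parameter.

**Lemma 2.5:** Let $\Psi(V)\le\tau$ and $0<\theta<1$. Then

$$
\Psi\Bigl(\frac V{\sqrt{1-\theta}}\Bigr)\le L:=\tau+\frac{\min\bigl\{(\sqrt n+\sqrt{2\tau})^2,\ (p+2)(\theta\sqrt n+\sqrt{2\tau})^2\bigr\}}{2(1-\theta)} . \tag{3}
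$$

*Proof.* For $t\ge1$, Lemma 2.1 gives $w(t)\ge t^{-p-1}\ge1-(p+1)(t-1)$. Hence $\psi'(t)\le\min\{t,(p+2)(t-1)\}$, and integration gives

$$
\psi(t)\le\tfrac12\min\{t^2,(p+2)(t-1)^2\},\qquad t\ge1.
$$

Put $\beta=1/\sqrt{1-\theta}$. If $\beta v_j<1$, then $\psi(\beta v_j)\le\psi(v_j)$, since $\psi$ decreases on $(0,1]$. These terms contribute at most $\tau$, so

$$
\Psi(\beta V)\le\tau+\tfrac12\min\bigl\{\beta^2\|v\|^2,\ (p+2)\|\beta v-e\|^2\bigr\}.
$$

By Lemma 2.4, $\|v-e\|\le\sqrt{2\tau}$. Thus $\|v\|\le\sqrt n+\sqrt{2\tau}$. Since $\beta-1\le\beta\theta$, we also have $\|\beta v-e\|\le\beta(\sqrt{2\tau}+\theta\sqrt n)$. ∎

## 3. Kernel Function Based IPMs for CQSDO

### 3.1. The CQSDO problem

The data are $C\in\mathbf S^n$, $b\in\mathbb R^m$, linearly independent matrices $A_1,\dots,A_m\in\mathbf S^n$, and a self-adjoint linear map $\Omega:\mathbf S^n\to\mathbf S^n$ with $X\bullet\Omega(X)\ge0$ for all $X$. We do not need the special form of $\Omega$ assumed in [7]. The primal and dual problems are

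$$
(P)\qquad\min\bigl\{C\bullet X+\tfrac12X\bullet\Omega(X):\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\bigr\},
$$

$$
(D)\qquad\max\Bigl\{b^Ty-\tfrac12X\bullet\Omega(X):\ \sum_iy_iA_i-\Omega(X)+S=C,\ S\succeq0\Bigr\}.
$$

A triple $(X,y,S)$ is *strictly feasible* if it satisfies all the constraints with $X,S\succ0$. Its duality gap is $X\bullet S$.

### 3.2. The central path for CQSDO

The central path consists of the strictly feasible triples with $XS=\mu E$ for some $\mu>0$. We measure the deviation from this equation with the Nesterov–Todd scaling [13]. The matrix $P=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$ satisfies $PSP=X$. With $D=P^{1/2}$, put

$$
V:=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu}.
$$

Since $V^2=D^{-1}(XS/\mu)D$, we have

$$
\Psi(X,S;\mu):=\Psi(V)=\sum_i\phi\bigl(\lambda_i(XS/\mu)\bigr). \tag{4}
$$

By Lemma 2.4, this quantity vanishes exactly when $XS=\mu E$.

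### 3.3. The search directions for CQSDO

Write $D_X=D^{-1}\Delta X D^{-1}/\sqrt\mu$ and $D_S=D\,\Delta S\,D/\sqrt\mu$. As in [4, 7], the search direction solves

$$
A_i\bullet\Delta X=0\ \ (1\le i\le m),\qquad \sum_i\Delta y_iA_i-\Omega(\Delta X)+\Delta S=0,\qquad D_X+D_S=-\psi'(V). \tag{5}
$$

The first two equations give $\mu\,D_X\bullet D_S=\Delta X\bullet\Delta S=\Delta X\bullet\Omega(\Delta X)\ge0$. Hence

$$
\|D_X\|^2+\|D_S\|^2\le\|D_X+D_S\|^2=4\delta(V)^2. \tag{6}
$$

For the homogeneous version of (5), the same argument forces $\Delta X=\Delta S=0$, and then $\Delta y=0$ by linear independence. The square linear system (5) therefore has a unique solution.

**Algorithm 1**

**Step 0.** Choose $p\ge2$, $\tau>0$, $0<\theta<1$, $0<\varepsilon\le n/2$ and $c\ge41\max\{1,1/\tau\}$. Start from $\mu=1$ and a strictly feasible $(X,y,S)$ with $\Psi(X,S;1)\le\tau$.

**Step 1.** Stop if $n\mu<\varepsilon$. Otherwise replace $\mu$ by $(1-\theta)\mu$.

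**Step 2.** Return to Step 1 if $\Psi(X,S;\mu)\le\tau$.

**Step 3** (inner iteration). Solve (5), add $\tilde\alpha(\Delta X,\Delta y,\Delta S)$ to $(X,y,S)$, and return to Step 2. The default step size is

$$
\tilde\alpha:=\frac1{c\,p\,\delta(V)^{2\gamma}}. \tag{7}
$$

The method of [7] is the case $c=1320$. Here we read the exponent in its step size as $2\gamma=(p+2)/(p+1)$, the value that corresponds to the decrease stated in [7, Theorem 4.3]. The choice $c=1320$ is admissible for every $\tau\ge1/32$. This includes the range $\tau\ge1$, which ensures the hypothesis $\Psi(V)\ge1$ used in the analysis of [7].

## 4. The Analysis and Complexity of the Algorithms

Fix a strictly feasible triple and $\mu>0$. Write $\delta=\delta(V)$ and

$$
a:=\min\{1,v_1,\dots,v_n\},\qquad R:=\frac{1+2\delta}{a}\ge1 .
$$

Either $a=1$ or $a$ is an eigenvalue of $V$. In both cases $|\psi'(a)|\le2\delta$, so

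$$
w(a)=a-\psi'(a)\le1+2\delta=aR. \tag{8}
$$

The following descent estimate is the core of the proof.

**Lemma 4.1:** Let $0<\alpha\le\kappa/R$. Then $(X_+,y_+,S_+):=(X,y,S)+\alpha(\Delta X,\Delta y,\Delta S)$ is strictly feasible, and

$$
\Psi(X_+,S_+;\mu)\le\Psi(V)-\alpha\delta^2 .
$$

*Proof.* By (8), Lemma 2.2 applies on $J=[(1-\kappa)^2a^2,\infty)$. Put $F=V+\alpha D_X$ and $G=V+\alpha D_S$, so that $X_+=\sqrt\mu\,DFD$ and $S_+=\sqrt\mu\,D^{-1}GD^{-1}$. Since $2\alpha\delta\le\kappa a$, inequality (6) gives $F,G\succeq(1-\kappa)aE$. The linear constraints are preserved by (5), so the new triple is strictly feasible.

The matrix $X_+S_+/\mu$ is similar to $W:=FG$, and hence to $F^{1/2}GF^{1/2}\succeq(1-\kappa)^2a^2E$. The eigenvalues of $W$ therefore lie in $J$. Because $q^TD_XVq=q^TVD_Xq$, the last equation of (5) gives

$$
q^TWq=q^TMq+(\alpha D_Xq)^T(\alpha D_Sq),\qquad M:=V^2-\alpha V\psi'(V).
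$$

Put $g_j=\psi'(v_j)$. Then $\alpha|g_j|\le2\alpha\delta\le\kappa v_j$, so the eigenvalues

$$
u_j=v_j^2-\alpha v_jg_j\ge(1-\kappa)v_j^2
$$

of the symmetric matrix $M$ also lie in $J$. By (4), Lemma 2.3 and (6),

$$
\Psi(X_+,S_+;\mu)\le\sum_j\phi(u_j)+2R\alpha^2\delta^2. \tag{9}
$$

Now expand $\phi$ at $v_j^2$, where $\phi'(v_j^2)=g_j/(2v_j)$. Every $\xi$ between $u_j$ and $v_j^2$ lies in $J$ and satisfies $v_j^2\le2\xi$. Hence $v_j^2\phi''(\xi)\le(p+2)R$ by Lemma 2.2, and Taylor's formula gives

$$
\phi(u_j)\le\psi(v_j)-\tfrac12\alpha g_j^2+\tfrac12(p+2)R\alpha^2g_j^2 .
$$

Substituting this in (9) and using $\sum_jg_j^2=4\delta^2$, we obtain

$$
\Psi(X_+,S_+;\mu)\le\Psi(V)-2\alpha\delta^2+(2p+6)R\alpha^2\delta^2\le\Psi(V)-\alpha\delta^2 .\qquad∎
$$

We apply this estimate to the default step size.

**Theorem 4.2:** Each inner iteration of Algorithm 1 preserves strict feasibility and decreases $\Psi^\gamma$ by at least $1/(3cp)$. Consequently, if $\Psi_0$ is the value of $\Psi$ just after a $\mu$-update, the number $K$ of inner iterations before the return to Step 1 satisfies

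$$
K\le3cp\,\Psi_0^{\gamma}.
$$

*Proof.* Lemma 2.1 and (8) give $(2/(\pi a))^{p+1}\le w(a)\le1+2\delta$. Therefore $R\le\frac\pi2(1+2\delta)^{2\gamma}$.

Put $\nu=\max\{1,1/\tau\}$. In an inner iteration, $2\delta^2\ge\Psi>\tau$ by Lemma 2.4, so $1+2\delta\le(2+\sqrt2)\sqrt\nu\,\delta$. Using $2p+6\le5p$, $2\gamma\le4/3$ and $(2+\sqrt2)^{4/3}<5.2$, we find

$$
\frac R\kappa\le5p\cdot\frac\pi2\cdot5.2\,\nu\,\delta^{2\gamma}\le41\nu\,p\,\delta^{2\gamma}\le\frac1{\tilde\alpha}.
$$

Thus Lemma 4.1 applies. Since $\delta^2\ge\Psi/2$ and $1-\gamma<1/2$, the new value $\Psi_+$ satisfies

$$
\Psi-\Psi_+\ge\frac{\delta^{2-2\gamma}}{cp}\ge\frac{\Psi^{1-\gamma}}{\sqrt2\,cp}.
$$

The concavity of $x\mapsto x^\gamma$ now gives

$$
\Psi^\gamma-\Psi_+^\gamma\ge\gamma\Psi^{\gamma-1}(\Psi-\Psi_+)\ge\frac{\gamma}{\sqrt2\,cp}\ge\frac1{3cp}.
$$

The bound on $K$ follows because $\Psi$ is nonnegative. ∎

For $c=1320$ this gives $K\le3960\,p\,\Psi_0^\gamma$, which implies the bound $7920\,p\,\Psi_0^\gamma$ of [7].

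**Theorem 4.3:** Let $L$ be given by (3). Algorithm 1 stops after at most

$$
3cp\,L^{(p+2)/(2p+2)}\Bigl\lceil\frac1\theta\log\frac n\varepsilon\Bigr\rceil \tag{10}
$$

inner iterations. Its output is strictly feasible, with duality gap less than $(1+\sqrt{2\tau/n})^2\varepsilon$.

*Proof.* After $k\ge1$ updates we have $\mu=(1-\theta)^k<\exp(-k\theta)$. So there are at most $\lceil\theta^{-1}\log(n/\varepsilon)\rceil$ updates. Each starts from $\Psi(V)\le\tau$ and replaces $V$ by $V/\sqrt{1-\theta}$. Hence $\Psi_0\le L$ by Lemma 2.5, and Theorem 4.2 gives (10).

At termination, $n\mu<\varepsilon$ and $\Psi(V)\le\tau$. Lemma 2.4 then gives $X\bullet S=\mu\|v\|^2\le\mu(\sqrt n+\sqrt{2\tau})^2$, which proves the bound on the gap. ∎

It remains to insert the parameter choices. In the next three statements, $\tau$ is bounded away from $0$, $\theta$ is bounded away from $1$, and $c$ is a fixed admissible constant. For example, one may take $\tau\ge1$ and $c=1320$.

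**Theorem 4.4:** For the large-update method, with $\theta=\Theta(1)$ and $\tau=O(n)$, the number of iterations is

$$
O\bigl(p\,n^{(p+2)/(2p+2)}\log(n/\varepsilon)\bigr),
$$

uniformly in $p\ge2$.

*Proof.* The first term of the minimum in (3) gives $L=O(n)$. Apply (10). ∎

**Corollary 4.5:** If in addition $p=\Theta(\log n)$, with $p\ge2$, the number of iterations is $O(\sqrt n\log n\log(n/\varepsilon))$.

*Proof.* We have $n^\gamma=\sqrt n\cdot n^{1/(2p+2)}$, and the second factor is bounded. ∎

**Theorem 4.6:** For the small-update method, with $\theta=\Theta(1/\sqrt n)$ and $\tau=O(1)$, the number of iterations is $O(p^{3/2}\sqrt n\log(n/\varepsilon))$, uniformly in $p\ge2$. For fixed $p$, it is $O(\sqrt n\log(n/\varepsilon))$.

*Proof.* The second term of the minimum in (3) gives $L=O(p)$. Apply (10), noting that $p^{1+\gamma}=p^{3/2}p^{1/(2p+2)}\le2p^{3/2}$. ∎

## 5. Conclusions

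We have proved the large- and small-update bounds of [7] for the same kernel function and search directions, with explicit constants and for every self-adjoint positive semidefinite $\Omega$. Working with the convex function $\psi(\sqrt s)$ reduces the descent estimate to Schur's theorem, Jensen's inequality and Taylor's formula in one variable.

The form of (1) enters only through Lemma 2.1. The proof therefore applies to every twice continuously differentiable kernel with $\psi(1)=0$ that satisfies this lemma for some $p\ge2$. One example is the kernel with $\psi'(t)=t-t^{-p-1}$ from [1]. We have not examined whether an equally short argument works over general symmetric cones.
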